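# Contractivity, Chaos and Universality of Neurons with Slow Anti-Hebbian Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many dimensions of dynamics a stimulus can sustain in the synapses of one neuron of the Hopfield-Hebbian model of Centorrino, Bullo and Russo. We consider a sigmoidal neuron without a self-loop whose incoming synapses are anti-Hebbian and sufficiently slow relative to its membrane. The answer depends on a dimensionless gain $\kappa$, which the known contractivity test requires to be below $1/3$. First, we show that if $\kappa<32k$, the neuron and its synapses contract $k$-dimensional volumes under every input. Then, we prove a converse for $\vartheta_k\kappa>32k$, where the factor $\vartheta_k$ equals one for equal learning rates and suitable in-degrees, and is close to one whenever no synapse dominates. For $k=1$ and at least three synapses, some periodic stimulus makes the network chaotic. For $k\ge2$, by changing only the stimulus, one can make the period map approximate, in suitable coordinates, any orientation-preserving embedding of the $k$-dimensional ball. The stimuli are not restricted in amplitude or frequency. Finally, we work out a four-synapse example in which the thresholds $32$, $64$ and $96$ are exact.

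## I. Introduction

When synapses are plastic, their weights are state variables, and they far outnumber the neurons. Centorrino, Bullo and Russo [1] wrote the resulting neural-synaptic dynamics with one variable per neuron and one per existing synapse. They proved that the Hopfield-Hebbian model forgets its initial state when the product of the decay rates dominates the product of in-degree and learning rate. Their test holds for every bounded neural stimulus, however large or fast.

The test compares a dimensionless gain with a constant. It is natural to ask what this gain measures once the test fails. How many synaptic directions can a stimulus keep from decaying, and what can happen along them? The question is most pointed for anti-Hebbian synapses. They act as negative feedback, and under constant inputs they stabilize a neuron at every gain. We show that, for slow synapses with evenly spread learning rates, the gain counts dimensions: each $32$ units of gain allow one more.

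### A. Related Literature

Dong and Hopfield [2] found a Lyapunov function for symmetric Hebbian networks. Contraction theory [3] was applied to plastic networks in [4] and [1], and [5] gives conditions under which plasticity makes the neural subsystem contracting. These conditions are sufficient only. Sharp matrix-inequality tests are available for fixed weights [6].

Gong, Chen and Ching [7] studied the model of [1] without stimuli. They showed that a single feedforward synapse has a unique stable equilibrium at every learning rate, while a reciprocal anti-Hebbian pair undergoes a pitchfork bifurcation. Chaos in large random plastic networks has been analyzed by mean-field methods [8], also under periodic forcing [9]. Averaging of slow learning under periodic inputs is developed in [10].

We borrow three ideas from outside this literature. The first is $k$-contraction [11], [12]. The second is Turaev's notion of universal dynamics, together with his principle that every dynamics should be expected where volume contraction and similar obstructions are absent [13]. The third is the rescaling of a homoclinic tangency to the quadratic family [14]. We also use relaxed controls and Lie brackets from geometric control [15], [16].

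### B. Contributions

Let $\kappa$ be the gain of a neuron with no self-loop and only anti-Hebbian incoming synapses (Definition 5). The following statements hold when the ratio of the synaptic to the neural decay rate is sufficiently small.

(i) If $\kappa<32k$, the neuron with its incoming synapses is $k$-contracting for all inputs (Theorem 9). In particular, an acyclic anti-Hebbian network is contracting if all its gains are below $32$ (Corollary 10). For this class of networks, the test of [1] requires gains below $1/3$.

(ii) If $k\ge2$ and $\vartheta_k\kappa>32k$, any network containing the neuron realizes every orientation-preserving embedding of the $k$-ball under suitable periodic stimuli (Theorem 14). The network, its decay rates and its activation function stay fixed as the target and the accuracy vary.

(iii) If $\vartheta_1\kappa>32$ and the neuron has at least three synapses, some periodic stimulus produces a horseshoe (Theorem 15).

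The factor $\vartheta_k$ equals one for equal learning rates and suitable in-degrees (Lemma 6), and then the thresholds match. The main new ingredient is the sharp inequality of Lemma 8.

## II. Mathematical Background

We write $e^{tV}$ for the flow of a vector field $V$. Maps *converge smoothly* if they converge with all derivatives, uniformly on compact sets.

### A. Contraction and $k$-Contraction

As in [1], a system is *strongly infinitesimally contracting* on a convex forward invariant set if some logarithmic norm of its Jacobian is uniformly negative there.

**Definition 1.** A system with inputs is *$k$-contracting with rate $c>0$* if there is a constant $K$ with the following property. For every input and every solution, the product of the $k$ largest singular values of the transition matrix of the variational equation, from $t_0$ to $t\ge t_0$, is at most $Ke^{-c(t-t_0)}$.

The condition is vacuous if $k$ exceeds the dimension. A periodic solution of a $k$-contracting system has at most $k-1$ Floquet multipliers of modulus at least one.

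### B. Realization of Maps

The next definition adapts that of [13] to driven systems.

**Definition 2.** Let $B\subset\mathbb R^k$ be a closed ball and $f:B\to\mathbb R^k$ a smooth map. A system *realizes* $f$ if, for every $r\in\mathbb N$ and $\eta>0$, there are a smooth periodic input and affine coordinates $(z,\zeta)$ on the state space in which the period map is within $\eta$ of
$$(z,\zeta)\mapsto(f(z),0)$$
in the $C^r$ norm on $B\times\{\|\zeta\|\le1\}$.

Robust features of $f$ pass to the period map. Trapping regions give trapping regions, and hyperbolic fixed points give periodic solutions with the same number of unstable multipliers. For $f(z)=z^2-6$ on $B=[-4,4]$, two disjoint interior intervals are each mapped onto $B$ with $|f'|\ge2\sqrt2$. The period map then satisfies the usual strip and cone conditions [17] and has a *horseshoe*, that is, an invariant set on which it is conjugate to the full shift on two symbols.

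The next two lemmas are standard in spirit and are proved in the Appendix.

**Lemma 3.** Let $k\ge2$, and let $\mathcal L$ be a linear space of polynomial vector fields on $\mathbb R^k$ whose Lie algebra contains all fields of degree at most two. Then every orientation-preserving smooth embedding $f:B\to\mathbb R^k$ is a smooth limit on $B$ of finite compositions of maps $e^V$ with $V\in\mathcal L$.

**Lemma 4.** Let $\Phi$ be a matrix whose powers converge to a projection $\mathsf P$ with range $Z$. Let $P_\delta(X)=\Phi X+\delta Q(X)+O(\delta^2)$, where $Q$ is smooth and the error bound holds locally with all derivatives. Set $V=\mathsf PQ|_Z$. Then, for $t>0$, the iterates $P_\delta^{\lfloor t/\delta\rfloor}$ converge smoothly to $e^{tV}\circ\mathsf P$ as $\delta\to0^+$, wherever this map is defined.

## III. Modeling

### A. Hopfield-Hebbian Model

The model of [1] has $n$ neurons and one weight for each pair $(i,j)$ with $H_{ij}\neq0$:
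$$\dot x_i=-c_nx_i+\sum_jW_{ij}\phi(x_j)+u_i,\qquad \dot W_{ij}=H_{ij}\phi(x_i)\phi(x_j)-c_sW_{ij}+\bar U_{ij}.\tag{1}$$
A synapse is anti-Hebbian if $H_{ij}<0$. We set $\varepsilon:=c_s/c_n$.

**Assumptions.**

- (A1) The activation $\phi$ is smooth and nondecreasing, each of its derivatives is bounded, $\phi(-\infty)=0$, and $\phi(+\infty)=\phi_{\max}\in(0,\infty)$.
- (A2) The stimuli $u$ and $\bar U$ are continuous and bounded. No bound common to all stimuli is imposed.

The logistic function satisfies (A1). By Barbalat's lemma, all derivatives of $\phi$ vanish at $\pm\infty$. We put $L:=\max\phi'$ and $\varphi:=\phi/L$. In the realization results, $\bar U=0$ and the input is $u$.

### B. Anti-Hebbian Cells

**Definition 5.** The *cell* of neuron $i$ consists of $x_i$ and its $d\ge1$ incoming weights, with the presynaptic rates and the stimuli regarded as inputs. The cell is *anti-Hebbian* if $H_{ii}=0$ and $H_{ij}\le0$ for all $j$. Its *gain* and its *relative learning rates* are
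$$\kappa:=\frac{L\phi_{\max}^2\sum_j|H_{ij}|}{c_nc_s},\qquad \pi_j:=\frac{|H_{ij}|}{\sum_l|H_{il}|}.$$

For equal $|H_{ij}|$ and $\bar U=0$, and after rescaling to $L=1$, the test of [1] says that all gains are below $1/3$.

On $\mathbb R^d$ we use the inner product $\langle p,q\rangle:=\sum_j\pi_jp_jq_j$, with norm $|\cdot|$. The all-ones vector $\mathbf 1$ has norm one. We write $a^*$ for the functional $\langle a,\cdot\rangle$ and $\Pi_E$ for the orthogonal projection onto a subspace $E$.

Set $p_j=\phi(x_j)/\phi_{\max}\in[0,1]$ and $\omega_j=\phi_{\max}W_{ij}/(c_n\pi_j)$. From now on, time is measured in units of $1/c_s$ unless stated otherwise. For $\bar U=0$, an anti-Hebbian cell reads
$$\omega'=-\omega-\kappa p\,\varphi(x_i),\qquad \varepsilon x_i'=-x_i+\langle p,\omega\rangle+u_i/c_n.\tag{2}$$

*Remark 1.* If $p$ and $u_i$ are constant, (2) gives $\varepsilon x_i''+(1+\varepsilon)x_i'+x_i+\kappa|p|^2\varphi(x_i)=u_i/c_n$. This is damped motion in a strongly convex potential, so the cell converges to a unique equilibrium at every gain.

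Let $\vartheta_k\in[0,1]$ be the largest number such that $[-1,1]^d$ contains $k$ vectors of squared norm $\vartheta_k$ that are orthogonal to each other and to $\mathbf 1$.

**Lemma 6.** We have $\vartheta_k\ge1-k\max_j\pi_j$. If the $\pi_j$ are equal and $d$ is divisible by a power of two larger than $k$, then $\vartheta_k=1$.

*Proof.* Successively choose $\chi_l$ as a vertex of the polytope $\{\chi\in[-1,1]^d:\chi\perp\mathbf 1,\chi_1,\dots,\chi_{l-1}\}$. At most $l$ coordinates of $\chi_l$ differ from $\pm1$, so $|\chi_l|^2\ge1-l\max_j\pi_j$. Scaling these vectors down to a common length proves the first claim. For the second, take nonconstant rows of a Sylvester-Hadamard matrix and repeat their entries. ∎

## IV. Dynamical Properties of the Model

### A. Reformulation on the Slow Time Scale

Both directions of our analysis lead to linear systems
$$\omega'=-\omega-b(t)y,\qquad \varepsilon y'=-y+\langle a(t),\omega\rangle,\tag{3}$$
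with state $X=(\omega,y)$. The variational equation of a cell is (3) with $a=p$ and $b=\kappa\sigma p$, where $\sigma=\varphi'(x_i)\in[0,1]$. This remains true when $\bar U\ne0$. Throughout, $T:=\sqrt\varepsilon$, and $\hat a$ is the solution of $\varepsilon\hat a'=a-\hat a$ with $\hat a(0)=0$.

**Lemma 7 (Short-time expansion).** Let $a,b$ be measurable with $|a|,|b|\le K$. On $[0,T]$, solutions of (3) with $|\omega_0|,|y_0|\le1$ satisfy
$$\omega(t)=\omega_0+O(T),\qquad y(t)=e^{-t/\varepsilon}y_0+\langle\hat a(t),\omega_0\rangle+O(T).\tag{4}$$
The transition matrix over $[0,T]$ is
$$\Phi=\begin{bmatrix}I+TM+O(T^2)&O(T^2)\\ \hat a(T)^*+O(T)&O(T^2)\end{bmatrix},\qquad M=-I-\frac1T\int_0^Tb\,\hat a^*\,dt.\tag{5}$$
These estimates hold as $\varepsilon\to0$, with constants depending only on $K$.

*Proof.* Let $\Delta=\max_{[0,T]}|\omega-\omega_0|$. Variation of constants gives
$$|y(t)-e^{-t/\varepsilon}y_0-\langle\hat a(t),\omega_0\rangle|\le K\Delta.$$
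Inserting this into the equation for $\omega$ and using $\varepsilon=T^2$, we get
$$\omega(t)=\omega_0-\int_0^t\big(\omega_0+b\langle\hat a,\omega_0\rangle\big)\,dt'+O(T\Delta+T^2|y_0|).$$
Hence $\Delta=O(T|\omega_0|+T^2|y_0|)$. Substituting this bound into the two displays proves (4) and (5). ∎

### B. Showing $k$-Contractivity

We measure volumes in the inner product
$$\langle p,q\rangle_+:=\langle p,q\rangle+\langle p,\mathbf 1\rangle\langle q,\mathbf 1\rangle .$$
Let $\Pi_E^+$ be the projection onto $E$ that is orthogonal for this inner product.

**Lemma 8 (Trace inequality).** Let $p(t)\in[0,1]^d$ and $\sigma(t)\in[0,1]$ be measurable, and let $a=p$. Then, for every subspace $E\subseteq\mathbb R^d$,
$$-\frac1T\int_0^T\sigma\,\langle\hat a,\Pi_E^+p\rangle\,dt\le\frac1{32}.\tag{6}$$

*Proof.* Put $\mathbf 1_E=\Pi_E\mathbf 1$, $\mathbf 1_\perp=\mathbf 1-\mathbf 1_E$ and $s=|\mathbf 1_E|^2$. If $E=\mathbb R^d$, the left side of (6) is nonpositive. Every other subspace is a limit of subspaces with $s<1$, so we assume $s<1$. A direct check shows that
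$$\Pi_E^+p=\Pi_Ep+\frac{\langle\mathbf 1_\perp,p\rangle}{1+s}\,\mathbf 1_E .$$
Write $2p=\mathbf 1+\chi$, so that $|\chi|\le1$, and let $z=2\Pi_E\hat a$. Then $\varepsilon z'=\mathbf 1_E+\Pi_E\chi-z$ and $z(0)=0$.

The unit ball of $E$ centered at $\mathbf 1_E$ contains $0$ in its interior. Let $\gamma(z)$ be its Minkowski gauge, and define the $C^1$ storage function $\Psi=\gamma^2/4$. We claim that, almost everywhere,
$$\varepsilon\Psi'-4\sigma\langle\hat a,\Pi_E^+p\rangle\le\frac{\gamma-\gamma^2}{2}\le\frac18.\tag{7}$$
Since $\Psi\ge0$ and $\Psi(0)=0$, integrating (7) gives (6).

At $z=0$ the left side of (7) vanishes. Otherwise $z=\gamma(\mathbf 1_E+\nu)$ for a unit vector $\nu\in E$. Set
$$q=\langle\mathbf 1_E,\nu\rangle\in[-\sqrt s,\sqrt s],\qquad \ell=\frac1{2(1+q)},\qquad \tau=\frac{s+q}{1+s}.$$
The gradient of $\gamma$ is parallel to $\nu$ and satisfies $\langle\nabla\gamma,z\rangle=\gamma$. Thus $\nabla\Psi=\gamma\ell\nu$, and
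$$\varepsilon\Psi'=\gamma\ell\big(q+\langle\nu,\chi\rangle\big)-\frac{\gamma^2}2,\qquad 4\langle\hat a,\Pi_E^+p\rangle=\gamma\big(2\tau+\langle\mathbf 1_E+\nu+\tau\mathbf 1_\perp,\chi\rangle\big).$$
The left side of (7) is affine in $\sigma$, so it suffices to treat $\sigma=0$ and $\sigma=1$. For $\sigma=0$, the claim follows from $\ell(q+1)=1/2$. For $\sigma=1$, it follows in the same way once we show that
$$|\xi|\le\ell+2\tau,\qquad\text{where }\ \xi:=(\ell-1)\nu-\mathbf 1_E-\tau\mathbf 1_\perp .$$
This is a consequence of two identities, verified in the Appendix:
$$\ell+2\tau=\frac{(2q+1+s)^2+s(3-s)}{2(1+q)(1+s)},\qquad (\ell+2\tau)^2-|\xi|^2=\frac{(s+q^2)\big(1+3s+(3+s)q\big)}{(1+q)(1+s)^2}.\tag{8}$$
The first expression is nonnegative. So is the second, because $q\ge-\sqrt s$ gives $1+3s+(3+s)q\ge(1-\sqrt s)^3$. ∎

**Theorem 9 ($k$-contractivity below $32k$).** Let (A1) and (A2) hold. For every $k\ge1$ and $\eta>0$ there is $\varepsilon_0>0$, depending only on $k$ and $\eta$, with the following property. If $\varepsilon<\varepsilon_0$, every anti-Hebbian cell with $\kappa<32(k-\eta)$ is $k$-contracting. In the original time, its rate is at least $c_s(k-\eta-\kappa/32)$.

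*Proof.* Consider (3) with $a=p$ and $b=\kappa\sigma p$, for arbitrary measurable $p(t)\in[0,1]^d$ and $\sigma(t)\in[0,1]$. Use the norm $(|\omega|_+^2+\tilde y^2)^{1/2}$, where $\tilde y=T^{3/4}y$, and let $\dagger$ denote the corresponding adjoint. In the variables $(\omega,\tilde y)$, (5) becomes
$$\Phi=\begin{bmatrix}I+TM+O(T^2)&O(T^{5/4})\\O(T^{3/4})&O(T^2)\end{bmatrix},\qquad \Phi^\dagger\Phi=\begin{bmatrix}I+T(M+M^\dagger)&0\\0&0\end{bmatrix}+O(T^{5/4}).$$
Let $k\le d$. By Ky Fan's maximum principle and Lemma 8, the sum of the $k$ largest eigenvalues of $(M+M^\dagger)/2$ is
$$\max_{\dim E=k}\operatorname{tr}(\Pi_E^+M)=-k+\kappa\max_{\dim E=k}\Big(-\frac1T\int_0^T\sigma\langle\hat a,\Pi_E^+p\rangle\,dt\Big)\le-k+\frac\kappa{32}.$$
Therefore the product of the $k$ largest singular values of $\Phi$ is at most
$$\exp\big(T(-k+\kappa/32+O(T^{1/4}))\big),$$
with a constant depending only on $k$. The same bound holds for $k=d+1$, because the smallest singular value is $O(T^{5/8})$.

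This product is submultiplicative. Dividing any time interval into pieces of length $T$ and one shorter piece proves the result. ∎

Let $\mathcal W$ be the box of weights with $|W_{ij}|\le(\phi_{\max}^2\max|H_{ij}|+\sup|\bar U_{ij}|)/c_s$. It is forward invariant and attractive [1].

**Corollary 10 (Acyclic networks).** Let (A1) and (A2) hold. Suppose that the graph of (1) is acyclic and all synapses are anti-Hebbian, with cell gains $\kappa_i$. If $\varepsilon$ is below a threshold depending only on these gains, then:

(i) if all $\kappa_i<32$, the network is strongly infinitesimally contracting on $\mathbb R^n\times\mathcal W$;

(ii) under any periodic stimuli, each periodic solution has at most $\sum_i\lfloor\kappa_i/32\rfloor$ multipliers of modulus at least one.

*Proof.* In a topological order, the Jacobian is block triangular. Its diagonal blocks are the Jacobians of the cells, together with a negative scalar for each neuron without incoming synapses. Part (ii) follows from Theorem 9 with $k=\lfloor\kappa_i/32\rfloor+1$ in cell $i$.

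For part (i), choose a small $c>0$ and give each cell the norm $\|X\|=\sup e^{ct}\|\Phi(t,0)X\|_2$. The supremum is over $t\ge0$ and all measurable $p,\sigma$, and it is finite by the proof of Theorem 9. Concatenating inputs gives $\|\Phi(t,0)X\|\le e^{-ct}\|X\|$, so each diagonal block has logarithmic norm at most $-c$. The off-diagonal blocks are bounded on $\mathbb R^n\times\mathcal W$. A weighted maximum of the block norms, with weights decreasing fast enough along the order, therefore gives a logarithmic norm at most $-c/2$. ∎

*Remark 2.* Slow synapses are needed. Take $\varepsilon=1$ and $p=\mathbf 1$, so that $Y=e^ty$ solves $Y''+\kappa\sigma Y=0$. Alternate $\sigma=0$ for time $4/\sqrt\kappa$ with $\sigma=1$ for time $\pi/(2\sqrt\kappa)$. The monodromy matrix has spectral radius $2+\sqrt3$, which makes $y$ grow already at $\kappa=20$.

### C. Designing the Stimuli

We now fix an anti-Hebbian cell $i$ in an arbitrary network (1). The rest of the network may contain cycles and synapses of both signs.

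Fix a reference vector $\bar\omega$, and from now on let $\omega$ denote the deviation from it. To each $p\in\{0,1\}^d$ and $v\in[-\infty,\infty]$ we associate the system
$$\omega'=-\omega-\bar\omega-\kappa p\,\varphi(y+v),\qquad\varepsilon y'=-y+\langle p,\omega\rangle.\tag{9}$$
A *relaxed system* is a finite convex combination of the vector fields (9). A *schedule* runs finitely many relaxed systems in succession, and its *map* is the composition of their flows.

**Lemma 11 (From schedules to stimuli).** Suppose that, for every $r$ and $\eta$, there are arbitrarily long schedules whose maps, in suitable affine coordinates on $\mathbb R^{d+1}$, are within $\eta$ of $(f(z),0)$ in $C^r(B\times\{\|\zeta\|\le1\})$. Then the network realizes $f$.

*Proof.* By the Lie-Trotter formula, the flow of a relaxed system is a smooth limit of compositions of flows of (9). Infinite values of $v$ can then be replaced by large finite ones. So we may assume that the schedule is given by piecewise constant functions $p(t)$ and $v(t)$, with $v$ finite. Let $P$ be its map and $D$ its duration. Set $p_j=0$ for neurons $j\ne i$ that do not project to $i$.

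For smooth $D$-periodic functions $v_j$ and $\tilde p$, substitute $x_j=y_j+v_j(t)$ and choose
$$u_j=c_n(\varepsilon v_j'+v_j)\quad(j\ne i),\qquad u_i=c_n\big(\varepsilon v_i'+v_i-\langle\tilde p,\bar\omega\rangle\big).$$
In the new variables, $v_j$ appears only through $\phi(y_j+v_j)$. Let $v_i\to v$ and $\tilde p\to p$ boundedly and almost everywhere. For $j\ne i$, let $v_j\to+\infty$ almost everywhere on $\{p_j=1\}$ and $v_j\to-\infty$ almost everywhere on $\{p_j=0\}$. By (A1) and dominated convergence, the vector fields converge in $L^1$ in time, locally uniformly in the state and with all state derivatives. Hence the period maps converge smoothly.

In the limit, $X=(\omega,y_i)$ follows the schedule. The other weights $\tilde W$ and the other potentials $\tilde y$ solve linear equations driven by $X$. The limiting period map thus has the form
$$(X,\tilde W,\tilde y)\mapsto\big(P(X),\ e^{-D}\tilde W+F_1(X),\ e^{-D/\varepsilon}\tilde y+F_2(X)\tilde W+F_3(X)\big),$$
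with smooth $F_1,F_2,F_3$. In the coordinates $\tilde W/K$ and $\tilde y/K^2$, the terms containing the $F_j$ tend to zero as $K\to\infty$. We first choose $D$ large, then $K$, and finally the stimulus. ∎

The next lemma describes the mechanism behind the constant $32$. For a quarter of the time, one group of inputs fires while the neuron is at the steepest point of $\phi$. For the rest of the time, the complementary group fires while the neuron is saturated. The membrane is then driven mostly by the second group, but its deviations modify only the synapses of the first. Along the contrast between the groups, the feedback changes sign.

**Lemma 12 (Available relaxed systems).** For each $\theta\in(0,1)$ there are $\bar\omega$ and $\beta,\rho>0$, independent of $\varepsilon$, with the following property. For all $e,g_0,g_1,g_2\in\mathbb R^d$ with $\|e\|_\infty\le\theta/4$ and $|g_j|\le\rho$, there is a relaxed system of the form
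$$\omega'=-\omega-\Big(\beta\mathbf 1+\frac\kappa2e\Big)y+g_0+g_1y+g_2y^2+y^3R(y),\qquad \varepsilon y'=-y+\Big\langle\frac12\mathbf 1-e,\omega\Big\rangle.\tag{10}$$
Here $R$ is smooth, and it is locally bounded with all derivatives, uniformly in $e$ and the $g_j$.

*Proof.* Choose $v_0$ with $\varphi'(v_0)=1$, so that $\varphi''(v_0)=0$. Choose $v_1,v_2$ with $\varphi''(v_1)>0>\varphi''(v_2)$. The slope is positive at both points, since it is nonnegative everywhere.

We use probability measures $\mu$ on the finite set $\{0,1\}^d\times\{-\infty,v_0,v_1,v_2,\infty\}$. Finiteness gives the bounds on $R$. Up to order two in $y$, the relaxed system is determined by
$$J(\mu)=\int\big(p,\ p\varphi(v),\ p\varphi'(v),\ p\varphi''(v)\big)\,d\mu\in\mathbb R^{4d}.$$

For $\chi\in\{\pm1\}^d$, let $\mu_\chi$ give mass $1/4$ to $((\mathbf 1+\chi)/2,v_0)$, mass $\varphi(v_0)/(4\varphi(\infty))$ to $((\mathbf 1-\chi)/2,\infty)$, and the remaining mass to $((\mathbf 1-\chi)/2,-\infty)$. Then
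$$J(\mu_\chi)=\Big(\tfrac12\mathbf 1-\tfrac14\chi,\ \tfrac14\varphi(v_0)\mathbf 1,\ \tfrac18(\mathbf 1+\chi),\ 0\Big).$$
By taking convex combinations, we obtain such a measure for every $\chi\in[-1,1]^d$.

The four vectors $(1,\varphi,\varphi',\varphi'')(v)$ with $v\in\{-\infty,\infty,v_1,v_2\}$ are linearly independent. Since $p=0$ is allowed, the moments of the point masses with these values of $v$ affinely span $\mathbb R^{4d}$. Let $\mu_\circ$ be the product of the uniform law on $\{0,1\}^d$ and a law with positive mass at these four values, chosen so that $\varphi''$ has mean zero. Then $J(\mu_\circ)=(\frac12\mathbf 1,j_1\mathbf 1,j_2\mathbf 1,0)$ with $j_2>0$. As all the masses are positive, this point is interior to the range of $J$.

Now take $\theta\mu_\chi+(1-\theta)\mu$, where $\chi=4e/\theta$ and $J(\mu)$ ranges over a neighborhood of $J(\mu_\circ)$ with its first component fixed. This gives (10) with $\bar\omega=-\kappa(\theta\varphi(v_0)/4+(1-\theta)j_1)\mathbf 1$ and $\beta=\kappa(\theta/8+(1-\theta)j_2)$. ∎

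Let $e_1,\dots,e_k$ be orthogonal to each other and to $\mathbf 1$, with common length $\varrho>0$ and $\|e_l\|_\infty\le\theta/4$. Let $E$ be their span and $C$ a small linear map of $E$. The associated *cyclic schedule* has duration $T$ and consists of $2k$ equal slots. In these slots it uses (10) with
$$e=\pm e_1,\dots,\pm e_k,\qquad g_0=g_2=0,\qquad g_1=-\tfrac\kappa2Ce.$$
We always take $C$ so small that $|g_1|\le\rho/2$.

The map $P$ of this schedule satisfies $P(0)=0$ and $D^2P(0)=0$. Its linearization is (3) with $a=\frac12\mathbf 1-e$ and $b=\beta\mathbf 1+\frac\kappa2(I+C)e$. Since $\int_0^T|\hat a-a|\,dt=O(T^2)$, the matrix $\Phi=DP(0)$ has the form (5), with $\hat a(T)$ replaced by the last value $a_T$ of $a$ and with
$$M=-I-\frac\beta2\mathbf 1\mathbf 1^*+\frac{\kappa\varrho^2}{2k}(I+C)\Pi_E.\tag{11}$$

**Lemma 13 (Critical schedules).** Let $\vartheta_k\kappa>32k$. There are $\theta$ and $e_1,\dots,e_k$ such that the following holds for every sufficiently small $\lambda_0\ge0$ and then every sufficiently small $\varepsilon$. For some $C$, the number $1+T\lambda_0$ is a semisimple eigenvalue of $\Phi$ of multiplicity $k$, and all other eigenvalues have modulus at most $1-T/2$. As $\varepsilon\to0$, the spectral projection $\mathsf P$ of this eigenvalue converges to
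$$(\omega,y)\mapsto\big(\Pi_E\omega,\ \langle a_T,\Pi_E\omega\rangle\big).\tag{12}$$

*Proof.* Choose $\theta<1$ with $\theta^2\vartheta_k\kappa>32k$. Every $\varrho^2\le\theta^2\vartheta_k/16$ is attainable, so we can arrange that $\kappa\varrho^2=2k$. By (11), $M$ equals $C$ on $E$. On $E^\perp$, it is self-adjoint with eigenvalues at most $-1$. For bounded complex $\lambda$, (5) gives
$$S(\lambda):=\begin{bmatrix}T^{-1}I&0\\0&1\end{bmatrix}\big(\Phi-(1+T\lambda)I\big)=\begin{bmatrix}M-\lambda I&0\\a_T^*&-1\end{bmatrix}+O(T).\tag{13}$$

The block of $S(\lambda_0)$ on $E^\perp\times\mathbb R$ is invertible. Its Schur complement is $\Sigma(C)=C-\lambda_0I+O(T)$, uniformly and continuously in $C$. Applying Brouwer's theorem to $C\mapsto C-\Sigma(C)$ gives $C=\lambda_0I+O(T)$ with $\Sigma(C)=0$. For this $C$, the kernel of $S(\lambda_0)$ has dimension $k$.

By (5), one eigenvalue of $\Phi$ tends to zero. Applying Hurwitz's theorem to $\det S(\lambda)$ shows that the other $d$ eigenvalues are $1+T(\lambda_j+o(1))$, where the $\lambda_j$ are the eigenvalues of the limit of $M$. Exactly $k$ of the $\lambda_j$ equal $\lambda_0$, and the others are at most $-1$. This proves the spectral claims.

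The right and left kernels of $S(\lambda_0)$ converge to those of the limit matrix in (13), because their dimensions agree. These limits are $\{(z,\langle a_T,z\rangle):z\in E\}$ and $\{(z^*,0):z\in E\}$. A left null vector $(l_\omega,l_y)$ of $S(\lambda_0)$ gives the left eigenvector $(l_\omega,Tl_y)$ of $\Phi$. So the two eigenspaces of $\Phi$ have the same limits, and (12) follows. ∎

### D. Showing Universality

**Theorem 14 (Universality above $32k$).** Let (A1) hold, and let $k\ge2$. Suppose that the network (1) contains an anti-Hebbian cell with $\vartheta_k\kappa>32k$. There is $\varepsilon_0>0$, depending only on $k,\kappa,\pi$ and $\phi$, such that for $\varepsilon<\varepsilon_0$ the network realizes every orientation-preserving smooth embedding of a closed ball of $\mathbb R^k$ into $\mathbb R^k$.

*Proof.* Take the schedule of Lemma 13 with $\lambda_0=0$, so that $\Phi^N\to\mathsf P$. For small $\varepsilon$, we identify $Z=\operatorname{range}\mathsf P$ with $E$ through $(\omega,y)\mapsto\Pi_E\omega$. Let $\Phi(t,t')$ be the transition matrix of the linearized schedule.

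Let $h=(h_0,h_1,h_2)$ be $E$-valued functions that are constant on each slot. If $|h_2|\le\rho$ and $\delta$ is small, Lemma 12 allows us to add $(\delta^2h_0,\delta h_1,h_2)$ to $(g_0,g_1,g_2)$. The map $P_{h,\delta}$ of the modified schedule satisfies
$$\delta^{-1}P_{h,\delta}(\delta X)=\Phi X+\delta Q_h(X)+O(\delta^2),\qquad Q_h(X)=\int_0^T\Phi(T,t)\big(h_0+h_1y+h_2y^2,\,0\big)\,dt,$$
where $y(t)$ is the last component of $\Phi(t,0)X$. The error bound holds locally with all derivatives.

For arbitrary $h$, set $V_h=T^{-1}\mathsf PQ_h|_Z$. This vector field is linear in $h$, and $h_j$ contributes its homogeneous part of degree $j$. Let $\mathcal L$ be the linear space of all $V_h$. By (4) and (12), as $\varepsilon\to0$,
$$V_h(z)\ \longrightarrow\ \frac1{2k}\sum_{\text{slots}}\big(h_0-h_1\langle e,z\rangle+h_2\langle e,z\rangle^2\big).$$

Use coordinates $z_l$ along the $e_l$. The limit fields include all constant fields, all linear fields, and all fields $z_l^2\partial_j$. The latter, together with the brackets
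$$[z_m\partial_l,\ z_l^2\partial_j]=2z_mz_l\,\partial_j-\delta_{mj}\,z_l^2\,\partial_l,$$
span the homogeneous quadratic fields. These are finitely many full-rank conditions, so they persist for all $\varepsilon$ below some $\varepsilon_0$. Fix such an $\varepsilon$. The Lie algebra of $\mathcal L$ then contains every field of degree at most two.

Let $f$ be the given embedding. By Lemma 3, it suffices to treat a composition $e^{V_N}\circ\dots\circ e^{V_1}$ with $V_j\in\mathcal L$. Write $V_j=t_jTV_{h^j}$, with $t_j>0$ so large that $|h^j_2|\le\rho$. For $j=1,\dots,N$ in turn, repeat the schedule of $P_{h^j,\delta}$ a total of $\lfloor t_j/\delta\rfloor$ times.

Use the coordinates $X=\delta(z+\zeta)$, with $z\in Z$ and $\zeta\in\ker\mathsf P$. By Lemma 4, the resulting maps converge smoothly to $(e^{V_N}\circ\dots\circ e^{V_1}(z),0)$ as $\delta\to0$. Their durations tend to infinity, so Lemma 11 completes the proof. ∎

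### E. Showing Chaos at the First Threshold

Flows on a line cannot produce chaos. For $k=1$ we therefore combine expansion with a fold, following the rescaling used at homoclinic tangencies [14].

**Theorem 15 (Chaos above $32$).** Let (A1) hold. Suppose that the network (1) contains an anti-Hebbian cell with $d\ge3$ and $\vartheta_1\kappa>32$. There is $\varepsilon_0>0$, depending only on $\kappa,\pi$ and $\phi$, such that for $\varepsilon<\varepsilon_0$ the network realizes $z\mapsto z^2+c$ on every compact interval and for every $c\in\mathbb R$. In particular, its period map has a horseshoe for some smooth periodic stimulus.

*Proof.* *Expansion.* Apply Lemma 13 with $k=1$ and a small $\lambda_0\in(0,1/4)$. We obtain a schedule with map $P(X)=\Phi X+O(\|X\|^3)$. The eigenvalue $\lambda=1+T\lambda_0$ of $\Phi$ is simple, and the others have modulus less than $\lambda^{-2}$. Let $\mathsf r$ and $\mathsf l$ be right and left eigenvectors with $\mathsf l\mathsf r=1$. By (12), they can be normalized so that, as $\varepsilon\to0$,
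$$\mathsf r\to(e_1,\pm|e_1|^2),\qquad \mathsf l\to(e_1^*/|e_1|^2,\,0).$$

*Fold.* Since $d\ge3$, some plane orthogonal to $\mathbf 1$ contains $e_1$. Take a cyclic schedule on this plane, with $C$ a small multiple of the rotation by a right angle. By (11), its matrix $M$ acts on the plane as a multiple of the identity plus a nonzero multiple of that rotation. Hence $e^{t_1M}e_1$ is a negative multiple of $e_1$ for some $t_1>0$.

Repeat this schedule $\lceil t_1/T\rceil$ times, and let $\Gamma(t,t')$ be the transition matrix of its linearization. By (5), the $\omega$-component of $\Gamma(t,0)\mathsf r$ follows an Euler scheme for $\omega'=M\omega$, with step $T$ and local error $O(T^2)$, while the $y$-component stays bounded. So, for small $\varepsilon$, the function $\mathsf l\,\Gamma(t,0)\mathsf r$ starts at $1$ and ends negative. Fix such an $\varepsilon$, and stop the schedule at a time $t_*$ with
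$$\mathsf l\,\Gamma(t_*,0)\,\mathsf r=0.\tag{14}$$

The last component $y(t)$ of $\Gamma(t,0)\mathsf r$ is nonzero near $t=0$. The nonzero row vector $(q_\omega,q_y)=\mathsf l\,\Gamma(t_*,t)$ satisfies $q_\omega'=q_\omega-q_ya^*/\varepsilon$. Since $a\ne0$, the component $q_\omega$ cannot vanish on an interval. We can therefore choose an interval $\mathcal I\subset(0,t_*)$ and a vector $h$ with $|h|\le\rho$ such that $y\ne0$ and $q_\omega h>0$ on $\mathcal I$.

Given $c'\in\mathbb R$, modify the stopped schedule on $\mathcal I$ by setting $g_0=\delta^2c'h$ and $g_2=h$. Let $G_\delta$ be its map. Use the coordinates $X=\delta z\,\mathsf r+\delta^{5/2}\zeta$, with $\mathsf l\zeta=0$. For bounded $(z,\zeta)$, variation of constants and (14) give
$$G_\delta(X)=O(\delta),\qquad \mathsf l\,G_\delta(X)=\delta^2\big(A_2z^2+A_0c'+O(\delta^{1/2})\big),\tag{15}$$
where $A_0=\int_{\mathcal I}q_\omega h\,dt>0$ and $A_2=\int_{\mathcal I}y^2q_\omega h\,dt>0$. These estimates hold with all derivatives in $(z,\zeta)$.

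*Rescaling.* Take $\delta=\lambda^{-N}$, and set $X_0=G_\delta(X)$ and $X_j=P^j(X_0)$. Then
$$X_j=\Phi^jX_0+\sum_{l<j}\Phi^{j-1-l}\,O(\|X_l\|^3).$$
For $j\le N$, the first term is $O(\delta)$ by (15). As long as the earlier iterates are $O(\delta)$, the sum is $O(\lambda^N\delta^3)=O(\delta^2)$. By induction, $X_j=O(\delta)$ uniformly for $j\le N$. Projecting onto the two invariant subspaces of $\Phi$, we obtain
$$\mathsf lX_N=\lambda^N\mathsf lX_0+O(\delta^2),\qquad (I-\mathsf P)X_N=O(\lambda^{-2N}\delta+\delta^3)=O(\delta^3).$$
In the coordinates $(z,\zeta)$, the map $P^N\circ G_\delta$ is therefore
$$(z,\zeta)\mapsto(A_2z^2+A_0c',\,0)+O(\delta^{1/2}).$$

The tangent map $(X,Y)\mapsto(P(X),DP(X)Y)$ equals $\Phi\oplus\Phi$ up to cubic terms, and the same is true of the higher tangent maps. The preceding estimate therefore applies to all derivatives. Replacing $z$ by $A_2z$ gives the limit $z^2+A_0A_2c'$, where $c'$ is arbitrary. The durations tend to infinity with $N$, so Lemma 11 applies. The choice $c=-6$ gives the horseshoe. ∎

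*Remark 3.* Consider a network made of one anti-Hebbian cell with $\vartheta_k=1$ and its $d\ge3$ input neurons, with no other synapses. If $\kappa<32k$ and $\varepsilon$ is small, Corollary 10 excludes periodic solutions with $k$ unstable multipliers. The network then cannot realize $z\mapsto2z$ on $\mathbb R^k$, and for $k=1$ it is contracting. Hence, for each $k$, the constant $32$ can be neither raised in Theorem 9 nor lowered in Theorems 14 and 15.

## V. Example

Consider four input neurons projecting to a fifth, with the logistic activation and $H_{5j}=-h$ for $j=1,\dots,4$. Here $L=1/4$ and $\phi_{\max}=1$, so $\kappa=h/(c_nc_s)$. The vectors
$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1)$$
show that $\vartheta_1=\vartheta_2=\vartheta_3=1$. For a fixed gain and sufficiently small $c_s/c_n$, our results give the following picture.

| Gain | For every stimulus | For suitable periodic stimuli |
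|---|---|---|
| $\kappa<32$ | the network is contracting | |
| $32<\kappa<64$ | the cell contracts areas | a horseshoe appears |
| $64<\kappa<96$ | the cell contracts 3-volumes | every orientation-preserving embedding of the disc is realized |
| $96<\kappa<128$ | the cell contracts 4-volumes | every orientation-preserving embedding of the 3-ball is realized |

The test of [1] certifies this network for $\kappa<1/3$. By Remark 1, none of the three transitions is visible under constant inputs.

## VI. Conclusion and Future Work

For a neuron with slow anti-Hebbian synapses, we showed that $k$-dimensional volumes contract when the gain is below $32k$. When the learning rates are evenly spread, this is the only obstruction to the dynamics considered here. Above $32$, with at least three synapses, a periodic stimulus can produce chaos. Above $32k$ with $k\ge2$, it can produce any $k$-dimensional dynamics in the sense of Theorem 14.

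The results have several limits. The stimuli we construct are large and fast, and the realized dynamics occupies a small region of the cell's state space. We did not compute $\varepsilon_0$ or treat the boundary values $\kappa=32k$. The converse theorems hold in any network, but passing from contractivity of cells to that of the network used acyclicity. It would be interesting to find the thresholds for band-limited stimuli, for cells that mix Hebbian and anti-Hebbian synapses, and for the firing-rate and Oja models of [1].

## Appendix

### A. Proof of Lemma 3

For $k\ge2$, the vector fields of degree at most two generate the Lie algebra of all polynomial vector fields on $\mathbb R^k$ [16, Proposition 4.4]. The Lie-Trotter and commutator product formulas express the flows of $V+V'$ and $[V,V']$ as limits of compositions of flows of $\pm V$ and $\pm V'$. These limits are smooth on compact sets where the limiting flow is defined. By induction, the flow of every polynomial field is a smooth limit of compositions of flows of $\mathcal L$.

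Place the origin at the center of $B$. The embeddings $z\mapsto(f(tz)-f(0))/t+tf(0)$ join $f$ smoothly to $Df(0)$, which can be joined to the identity because its determinant is positive. Thus $f$ is the restriction to $B$ of the time-one map of a smooth time-dependent vector field. Freeze this field on short time intervals, and approximate each frozen field by a polynomial one on a large ball. This approximates $f$ in any $C^r$ norm. ∎

### B. Proof of Lemma 4

Write the iterates as $z_N+\zeta_N$, with $z_N\in Z$ and $\zeta_N\in\ker\mathsf P$. Choose a norm in which $\Phi$ contracts $\ker\mathsf P$ by a factor $\alpha<1$. As long as the orbit stays in a fixed bounded set,
$$\|\zeta_N\|\le\alpha^N\|\zeta_0\|+O(\delta),\qquad z_{N+1}=z_N+\delta V(z_N)+O(\delta^2+\delta\alpha^N).$$
The second relation is an Euler scheme whose errors sum to $O(\delta)$ over $t/\delta$ steps. Gronwall's inequality gives $z_N=e^{N\delta V}(z_0)+O(\delta)$, which also keeps the orbit bounded. This proves uniform convergence on compact sets.

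The tangent map of $P_\delta$ satisfies the same hypotheses with $\Phi\oplus\Phi$ in place of $\Phi$, and its limit field is the tangent lift of $V$. Convergence of all derivatives follows by induction. ∎

### C. Verification of (8)

The first identity follows from
$$2(1+q)(1+s)(\ell+2\tau)=1+s+4(s+q)(1+q)=(2q+1+s)^2+s(3-s).$$
For the second, we have $|\xi|^2=(\ell-1)^2-2(\ell-1)q+s+\tau^2(1-s)$. Using $2\ell(1+q)=1$, we get
$$(\ell+2\tau)^2-|\xi|^2=4\ell\tau+(3+s)\tau^2-2q-s.$$
After multiplication by $(1+q)(1+s)^2$, the right side becomes
$$2(1+s)(s+q)+(3+s)(s+q)^2(1+q)-(1+s)^2(2q+s)(1+q).$$
The coefficients of $1,q,q^2,q^3$ in this polynomial are $s(1+3s)$, $s(3+s)$, $1+3s$ and $3+s$. It therefore equals $(s+q^2)(1+3s+(3+s)q)$.
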